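# PowerMLP Is Strictly Weaker than KAN: The Basis Function and Exact Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolmogorov-Arnold Network (KAN) and its faster substitute PowerMLP both contain a SiLU branch $b$, called the basis function, which was added to help training. We ask whether unlimited depth can make up for where this branch is placed and for how many copies of it a layer has. It can do neither. First, no PowerMLP of order $k\ge2$, of any depth or width, computes $b(2x)$ on any interval. We determine all polynomials $p$ for which $b(p)$ is computable, and show that almost every cubic KAN with two or more layers agrees with no PowerMLP on any open part of its grid range. This disproves the published equality of the two function spaces: PowerMLP is a proper subset of KAN. Second, the function spaces of KANs of unlimited depth grow strictly with the width, already for one input. Without the basis function, width three computes every univariate KAN. The proofs use Ax's transcendence theorem and, for the second result, a pebbling argument that remains valid for networks that can multiply.

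## 1 Introduction

A common way to compare two architectures is to convert each into the other. KAN (Liu et al. 2024) places on every edge a spline plus a multiple of the basis function $b(t)=t/(1+e^{-t})$. Since splines are slow to evaluate, Qiu et al. (2024) proposed PowerMLP, whose layers are
$$\mathbf x\mapsto \alpha\, b(\mathbf x)+\sigma_k(\omega\mathbf x+\gamma),\qquad \sigma_k(t)=\max(0,t)^k .$$
They gave conversions in both directions and concluded that the two networks compute the same functions on a cube.

In this comparison the basis function is treated as a harmless shortcut. However, PowerMLP applies $b$ in an unusual place: directly to the nodes of a layer, before any matrix. This raises a simple question. *Can a PowerMLP compute its own basis function of a linear form, such as $b(2x)$? More generally, can extra depth supply the SiLU units that an architecture lacks?*

We show that it cannot. Table 1 summarizes the results.

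| Conversion on a cube | Qiu et al. (2024) | This paper |
|---|---|---|
| PowerMLP to KAN | depth $2d$, width $2w$ | depth $d$, width $2w$ (Theorem 1) |
| KAN to PowerMLP, $k\ge2$ | depth $d$, width $w^2(G+k)$ | impossible at any depth and width (Theorems 3, 5) |
| KAN to PowerMLP, $k=1$ | depth $d$, width $w^2(G+k)$ | possible at depth $2d$ (Theorem 6) |
| KAN to a narrower KAN | not considered | impossible at any depth (Theorem 9) |

*Table 1: Exact conversion of all networks of depth $d$, width $w$, order $k$ and grid size $G$.*

For $k\ge2$, these results refute Theorem 2 and Corollaries 3 and 7 of Qiu et al. Their proof correctly writes a KAN layer as $\alpha b(\mathbf x)+\beta\sigma_k(\omega\mathbf x+\gamma)$, and then moves $\beta$ into the weights of the next layer. The basis branch of the next layer has no inner weights to receive it. Our theorems show that no other construction can close this gap.

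The main difficulty is that for $k\ge2$ both networks can multiply, and products of SiLU units satisfy many identities inherited from $e^{y+z}=e^ye^z$. We control these identities by viewing a network as a polynomial in its inputs whose coefficients are rational functions of independent exponentials. Every SiLU unit then leaves a pole, and any network computing the same function must reproduce it.

## 2 Related Work

**Conversions between KAN and MLP.** Wang et al. (2024) convert between KANs without the basis function and MLPs with activation $\sigma_k$. Such MLPs represent all polynomials (Li, Tang, and Yu 2020; He, Mao, and Xu 2023). Qiu et al. (2024) include the basis function, and their conversion has been quoted in later work (Bayeh, Sadaoui, and Mouhoub 2026; Ni et al. 2026). We use their spline lemmas, which our results do not affect.

**Depth vs. Width.** A width depending only on the input and output dimensions suffices for approximation (Kidger and Lyons 2020). For ReLU, this holds even for exact computation on a cube (Hanin 2019). Vardi, Yehudai, and Shamir (2022) represent a ReLU network of depth $d$ exactly on $\mathbb R^n$ with width $O(n+d)$. For KAN, we show that linear growth in $d$ is necessary.

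**Poles and Pebbles.** Fefferman (1994) and Vlačić and Bölcskei (2020) recover the neurons of tanh-type networks from complex singularities. Their networks have no multiplications. Our transcendence input is due to Ax (1971). The combinatorial part of our width bound adapts the tree argument of Paterson and Hewitt (1970), and the idea of reading a pebbling off a finished computation comes from Dwork, Naor, and Wee (2005). Ben-Or and Cleve (1992) showed that multiplication can defeat such bounds, so the algebraic part of the proof is essential.

## 3 Preliminaries

### 3.1 KAN and PowerMLP

Let $s(t)=1/(1+e^{-t})$, so that $b(t)=t\,s(t)$ and
$$b(t)-b(-t)=t. \tag{1}$$

A *$(k,G)$-spline* is a linear combination of the B-splines of degree $k$ on knots $t_{-k}<\dots<t_{G+k}$. Its *grid range* is $[t_0,t_G]$. We use two standard facts (de Boor 1978; see also Lemmas 1, 4 and 5 of Qiu et al.).

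- **(S1)** Every such spline is a linear combination of the functions $\sigma_k(t-t_j)$.
- **(S2)** On the grid range, every polynomial of degree at most $k$ and every $\sigma_k(t-t_j)$ is such a spline.

**Definition 1 (KAN).** A KAN of order $k$ and depth $d$ has nodes $z_{0,i}=x_i$ for $1\le i\le n$, and
$$z_{\ell+1,j}=\sum_i\big[u_{\ell,j,i}\,b(z_{\ell,i})+S_{\ell,j,i}(z_{\ell,i})\big],\qquad 0\le \ell<d .$$
Each $S_{\ell,j,i}$ is a spline of degree $k$ with its own grid. The output is $z_{d,1}$.

**Definition 2 (PowerMLP).** A PowerMLP of order $k$ and depth $d$ has input layer $\mathbf x_0=x$, hidden layers
$$\mathbf x_{\ell+1}=\alpha_\ell\, b(\mathbf x_\ell)+\sigma_k(\omega_\ell\mathbf x_\ell+\gamma_\ell),\qquad 0\le\ell<d-1,$$
and an output that is an affine function of $\mathbf x_{d-1}$. Its nodes are the coordinates of these layers.

The *width* is the largest size of a layer, including the input. Fix $\Omega=[-E,E]^n$. Let $\mathcal K^k_{d,w}$ and $\mathcal P^k_{d,w}$ be the sets of functions on $\Omega$ computed by KANs and PowerMLPs of order $k$, depth at most $d$ and width at most $w$. A subscript $\infty$ removes the bound. We write $\mathcal K^k=\mathcal K^k_{\infty,\infty}$ and $\mathcal P^k=\mathcal P^k_{\infty,\infty}$.

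### 3.2 Ax's Theorem

We use the following case of Theorem 3 of Ax (1971).

**Theorem (Ax).** *Let $y_1,\dots,y_N$ be real-analytic functions on $\mathbb R^n$ that are $\mathbb Q$-linearly independent modulo constants. Then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})\ \ge\ N+\operatorname{rank}(\partial y_j/\partial x_i).$$

## 4 Function Spaces of PowerMLP and KAN

Sections 4.1 and 4.2 show that PowerMLP is a proper subset of KAN. Section 4.3 gives the valid forms of the opposite inclusion, and Section 4.4 treats width. All proofs are in Appendix A.

### 4.1 KAN can represent PowerMLP at the Same Depth

A KAN can store each PowerMLP layer next to the pre-activations of the following one, so the depth need not double.

**Theorem 1 (PowerMLP is a subset of KAN).** *For all $k,d,w$, we have $\mathcal P^k_{d,w}\subset\mathcal K^k_{d,2w}$.*

### 4.2 PowerMLP cannot represent KAN

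To compute $b(z)$, a PowerMLP must have a multiple of $z$ as a node. Having $z$ as a linear combination of nodes is not enough. Identity (1) might seem to turn linear combinations into nodes, but it needs pairs of opposite nodes. Because $\sigma_k\ge0$, such pairs turn out to have a constant power branch. This leads to the following restriction.

**Lemma 2 (Hidden nodes).** *Let $k\ge2$. Suppose a hidden node of a PowerMLP of order $k$ equals $\sum_i a_i b(x_i)+p(x)$ on a nonempty open set, where $a_i\in\mathbb R$ and $p\in\mathbb R[x]$. Then $p=c+q^k$ for some $c\in\mathbb R$ and $q\in\mathbb R[x]$.*

**Theorem 3 (One SiLU unit).** *Let $k\ge2$ and $p\in\mathbb R[x]$. The following are equivalent.*

1. *$b(p)$ agrees with a PowerMLP of order $k$ on some nonempty open set.*
2. *$b(p)\in\mathcal P^k$.*
3. *Either $p=\pm x_i$ for some $i$, or $p=c\pm q^k$ with $c\in\mathbb R$ and $q\in\mathbb R[x]$.*

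Thus $b(2x_1)$, $b(x_1+1)$ and $b(x_1+x_2)$ are not in $\mathcal P^k$, although each is a two-layer KAN on $\Omega$. Also, for $j\ge2$, the function $b(x_1^j)$ lies in $\mathcal P^k$ exactly when $k$ divides $j$. In particular, neither of $\mathcal P^2$ and $\mathcal P^3$ contains the other.

**Corollary 4.** *For $k\ge2$, we have $\mathcal P^k\subsetneq\mathcal K^k$. Over $\mathbb R^n$, neither function space contains the other.*

The failure is typical of KANs.

**Theorem 5 (Almost no KAN is a PowerMLP).** *Fix the shape and grids of a KAN of depth $d\ge2$ and order $k\ge2$, with $(n,k)\ne(1,2)$. Let $U$ be the set of inputs interior to the grid ranges of all first-layer edges. For Lebesgue-almost every choice of the weights $u$ and the spline coefficients, the KAN agrees with no PowerMLP, of any order, depth or width, on any nonempty open subset of $U$.*

### 4.3 What Remains of the Equivalence

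**Theorem 6 (Three valid conversions).** *Let $f\in\mathcal K^k_{d,\infty}$.*

1. *If $k=1$, then $f\in\mathcal P^1_{2d,\infty}$. Hence $\mathcal P^1=\mathcal K^1$.*
2. *For every $k$, $f$ is a uniform limit on $\Omega$ of PowerMLPs of order $k$, depth $2d$ and one fixed shape.*
3. *If each hidden node may use either $\sigma_k$ or $-\sigma_k$, then depth $2d$ computes $f$ exactly.*

So one sign per node repairs the architecture. Without it, high accuracy at a fixed size requires large parameters.

**Corollary 7.** *Let $f\in\mathcal K^k\setminus\mathcal P^k$. For some fixed PowerMLP shape of order $k$, the uniform error to $f$ has infimum zero and no minimizer. The parameters tend to infinity in norm along every minimizing sequence.*

### 4.4 Depth cannot replace Width

We prove the lower bound in a model that allows arbitrary polynomial operations and free access to the input.

**Definition 3 (Program).** A *program of width $w$* is a sequence $r^0,\dots,r^T$ of $w$-tuples of functions of one variable $x$. The entries of $r^0$ are polynomials. Each entry of $r^{t+1}$ is a real polynomial in $x$ and the entries of $r^t$ and $b(r^t)$. The program *computes* the entries of $r^T$.

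A *tree of rank $h$* is a finite rooted tree in which every vertex has at most two children, and every root-to-leaf path has exactly $h$ vertices with two children. Attach to each vertex $v$ the function
$$y_v=a_v\,b(x)\quad\text{if $v$ is a leaf},\qquad y_v=a_v\sum_{c\text{ child of }v}b(y_c)\quad\text{otherwise}. \tag{2}$$
Choose the numbers $a_v>0$, from the leaves upward, so that $x$ and all the $y_v$ are $\mathbb Q$-linearly independent modulo constants. Each $y_v$ vanishes at $0$ and is positive for $x>0$, so each choice excludes only countably many values. We call the function at the root a *tree function*.

**Lemma 8 (Trees need width).** *A program that computes a tree function of rank $h$ has width at least $h+1$.*

**Theorem 9 (Width hierarchy).** *For every $w>n$, there is an analytic function of $x_1$ that lies in $\mathcal K^k_{\infty,w}$ and in $\mathcal P^k_{\infty,w+1}$ for every $k$, but agrees on no nonempty open set with a KAN or PowerMLP of width less than $w$. In particular,*
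$$\mathcal K^k_{\infty,w-1}\subsetneq\mathcal K^k_{\infty,w},\qquad \mathcal P^k_{\infty,w-1}\subsetneq\mathcal P^k_{\infty,w+1}.$$

**Corollary 10.** *For $d\ge2$, we have $\mathcal K^k_{d,\infty}\subset\mathcal K^k_{\infty,n+d}$ and $\mathcal K^k_{d,\infty}\not\subset\mathcal K^k_{\infty,d-1}$.*

Two comparisons show that the basis function causes the hierarchy.

**Without the basis function.** A univariate KAN with all $u=0$ is a $C^{k-1}$ piecewise polynomial, so it has the form $p_0+\sum_jp_j(x)\sigma_k(x-t_j)$. Three nodes per layer compute it on an interval. They hold $x$, a running sum and the current term $m$. For $k\ge2$ one multiplies by $x$ using $4mx=(m+x)^2-(m-x)^2$. For $k=1$ no multiplication is needed.

**With $\exp$ in place of $b$.** Lemma 8 is then false. Take three registers, and call $f$ *available* if for all $i\ne j$ the updates $r_i\leftarrow r_i\pm fr_j$ can be performed on arbitrary register contents. Polynomials are available, and so are sums and products of available functions (Ben-Or and Cleve 1992). Let $f$ be available and let $r_l$ be the third register. Conjugating by $r_j\leftarrow r_j+1$ lets us add $\pm f$ to $r_l$. We can therefore multiply $r_j$ by $e^{r_l\pm f}e^{-r_l}=e^{\pm f}$. Conjugating $r_i\leftarrow r_i\pm r_j$ by this scaling makes $e^f$ available. So width three computes every function in that model.

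## 5 Conclusion

The basis function changes what these networks can compute, and depth does not undo the change. Its position makes PowerMLP a proper subset of KAN for every order $k\ge2$. Its presence makes every additional unit of KAN width necessary for some function.

**Limitations and Future Work.** Our separations concern exact representation. They do not contradict the speed and accuracy that Qiu et al. measured, and Theorem 6 shows that approximation remains possible. We have not decided whether the factor $2$ in the width in Theorem 1 is necessary, or whether the PowerMLP hierarchy is strict at every single step. Theorem 5 omits $(n,k)=(1,2)$ because every univariate quadratic has the form $c\pm q^2$.

## A Proofs of Section 4

### A.1 Proof of Section 4.1

*Proof of Theorem 1.* All nodes are bounded on $\Omega$, so (S2) applies with suitable grids. The case $d=1$ is immediate. Otherwise put $\mathbf g_\ell=\omega_\ell\mathbf x_\ell+\gamma_\ell$, and let KAN layer $\ell+1$ hold $(\mathbf x_\ell,\mathbf g_\ell)$ for $0\le\ell\le d-2$.

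The first layer is affine in $x$. Every affine function of $\mathbf x_{\ell+1}=\alpha_\ell b(\mathbf x_\ell)+\sigma_k(\mathbf g_\ell)$ is a sum of edge functions of the coordinates of $(\mathbf x_\ell,\mathbf g_\ell)$. This gives each following layer, and gives the output at layer $d$. Each layer has at most $2w$ nodes. ∎

### A.2 Algebraic Tools

**Cells and levels.** Let $\mathcal R^{(0)}=\mathbb R[x]$, and let $\mathcal R^{(j+1)}$ be the real algebra generated by $x$ and $b(\mathcal R^{(j)})$. These algebras increase with $j$. Let $\mathcal R$ be their union. The *level* of $y\in\mathcal R$ is the least $j$ with $y\in\mathcal R^{(j)}$. Elements of $\mathcal R$ are analytic on $\mathbb R^n$, so two that agree on a ball are equal.

Given finitely many networks, every nonempty open set contains a ball on which:

- each spline acts as one of its polynomial pieces;
- each $\sigma_k$ term equals $g^k$ for some $g\in\mathcal R$ with $g\ge0$ on the ball, possibly $g=0$.

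To find it, go through the layers in order and shrink the ball until each argument is constant or avoids the knots. We call such a ball a *cell*. On a cell, we identify every node with an element of $\mathcal R$.

A finite set $Y\subset\mathcal R$ is *closed* if it contains $x_1,\dots,x_n$, and each $y\in Y$ is a real polynomial in $x$ and the $b(y')$ with $y'\in Y$ of smaller level. Every finite subset of $\mathcal R$ lies in a closed set. In each proof, $Y$ is a closed set containing the finitely many functions under discussion. We write $\mathcal R_Y=\mathbb R[x,b(Y)]$, so that $Y\subset\mathcal R_Y\subset\mathbb R[x,s(Y)]$.

The first lemma is a standard consequence of Ax's theorem.

**Lemma A1 (Independence).** *If $y_1,\dots,y_N\in\mathcal R$ are $\mathbb Q$-linearly independent modulo constants, then $x_1,\dots,x_n,e^{y_1},\dots,e^{y_N}$ are algebraically independent over $\mathbb C$.*

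*Proof.* Enlarge the list to a maximal subset of a closed set $Y$ that is independent modulo constants. Its Jacobian has rank $n$, because $Y$ contains the $x_i$. For $y\in Y$, the function $e^y$ is algebraic over $\mathbb C(e^{y_1},\dots,e^{y_N})$. Hence every element of $Y$ is algebraic over $\mathbb C(x,e^{y_1},\dots,e^{y_N})$. By Ax's theorem this field has transcendence degree at least $N+n$. ∎

**Degree.** Let $\Gamma$ be the additive group generated by the functions $y-y(0)$, $y\in Y$. It is free abelian, say with basis $\eta_1,\dots,\eta_N$. By Lemma A1, $A=\mathbb C[e^{\pm\eta_1},\dots,e^{\pm\eta_N}]$ is a Laurent polynomial ring, and the $x_i$ are algebraically independent over its fraction field $F$. Thus
$$\mathbb R[x,s(Y)]\subset F[x].$$
By the *coefficients* and the *degree* of a function we mean those of this polynomial in $x$. They do not change when $Y$ is enlarged. The coefficients are real-valued functions, and $\deg b(y)=\deg y$.

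**Evaluation.** Let $\lambda:\operatorname{span}_{\mathbb Q}Y+\mathbb R\to\mathbb C$ be $\mathbb Q$-linear and fix the real constants. Suppose that no $\lambda(y)$, $y\in Y$, is a pole of $s$, that is, an odd multiple of $\pi\mathrm i$. For $a\in\mathbb R^n$, substituting $e^{\lambda(\eta_j)}$ for $e^{\eta_j}$ gives an algebra homomorphism
$$\mathrm{ev}_{a,\lambda}:\mathbb R[x,s(Y)]\to\mathbb C,\qquad x\mapsto a,\quad s(y)\mapsto s(\lambda(y)). \tag{3}$$

**Poles.** For a prime element $\mathfrak p$ of $A$ and $f\in F[x]$, let $\nu_{\mathfrak p}(f)$ be the least order at $\mathfrak p$ of a coefficient of $f$. By Gauss's lemma this is a valuation. We say that $\mathfrak p$ *belongs to* $y\in Y$ if it divides $1+e^y$. If it does not, then $\nu_{\mathfrak p}(s(y))=0$.

**Lemma A2 (Poles).** *Let $z\in Y$ be nonconstant.*

1. *If $\mathfrak p$ belongs to $z$, then $\nu_{\mathfrak p}(s(z))=-1$, and $\mathfrak p$ belongs only to rational multiples of $z$. Some such prime $\mathfrak p_z$ belongs only to odd integer multiples of $z$.*
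2. *If $\mathfrak p$ belongs to $z$, and $y\in Y$ has level at most that of $z$, then every nonzero coefficient of $y$ has order $0$ at $\mathfrak p$. In particular, $\nu_{\mathfrak p}(b(z))=-1$.*
3. *If $\mathfrak p$ belongs to $z$, and $f\in\mathcal R_Y$ has $\nu_{\mathfrak p}(f)<0$, then $\deg f\ge\deg z$.*
4. *$\deg z\ge1$.*

*Proof.* (1) Write $z-z(0)=m\eta$ with $\eta$ primitive in $\Gamma$ and $m\ge1$. Up to a constant, $1+e^z$ is the product of the $m$ distinct primes $e^\eta-\zeta$ with $\zeta^m=-e^{-z(0)}$. This gives the order $-1$.

Suppose $e^\eta-\zeta$ divides $1+e^y$. Then $e^y$ is constant modulo this prime, so $y-y(0)=m'\eta$ for an integer $m'$, and $e^{y(0)}\zeta^{m'}=-1$. Taking absolute values gives $y(0)=m'z(0)/m$. Hence $y=(m'/m)z$. Define $\mathfrak p_z$ by $\zeta=e^{(\pi\mathrm i-z(0))/m}$. For this prime, $e^{\pi\mathrm i m'/m}=-1$, so $m'/m$ is an odd integer.

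(2) Let $j$ be the level of $z$. If $j=0$, the coefficients of $y$ are real numbers. Otherwise they are quotients of elements of $\mathbb C[e^{\Gamma'}]$, where $\Gamma'=\Gamma\cap\mathcal R^{(j-1)}$. The vector space $\mathcal R^{(j-1)}$ contains the constants but not $z$, so $\Gamma'\cap\mathbb Z\eta=0$. Therefore $\mathbb C[e^{\Gamma'}]$ injects into $A/(\mathfrak p)$, which proves the claim.

(3) Let $O\subset F$ be the valuation ring of $\mathfrak p$. By (1), each $y\in Y$ satisfies $s(y)\in O$ or $b(y)\in zF$. Induction on the level shows that $\mathcal R_Y$ lies in the ring $O[x]+zF[x]$. Write $f=f_0+zf_1$ accordingly, and let $\nu_{\mathfrak p}(f)=-r<0$.

By (2), $\nu_{\mathfrak p}(z)=0$, so $\nu_{\mathfrak p}(f_1)=-r$. Reducing modulo $\mathfrak p$ gives
$$\overline{\mathfrak p^rf}=\bar z\cdot\overline{\mathfrak p^rf_1}\ne0 .$$
By (2) again, $\deg\bar z=\deg z$. Hence $\deg f\ge\deg z$.

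(4) Let $z$ be a counterexample of least level. It equals its coefficient of degree $0$, so it is a polynomial in the $s(y)$ with $y\in Y$ of smaller level. A prime in its denominator would belong to a nonconstant such $y$. Since $\deg y\ge1$, this contradicts (3). So $z\in A$.

As a polynomial in sigmoids, $z$ stays bounded when the variables $e^{\eta_j}$ take arbitrary positive values. A Laurent polynomial with this property is constant, a contradiction. ∎

### A.3 Proofs of Section 4.2

Call a set $Z\subset Y$ *reduced* if its elements are nonconstant and it contains no pair $z,-z$. Let $\mathcal W(Z)$ be the real span of $1$ and $b(Z)$.

**Lemma A3 (Powers and sums of SiLU units).** *Let $Z$ be reduced, $k\ge2$, $\psi\in\mathcal W(Z)$ and $g,g'\in Y$.*

1. *If $\psi$ is nonconstant, some $z\in Z$ satisfies $\nu_{\mathfrak p_z}(\psi)=-1$ and $\deg\psi\le\deg z$.*
2. *If $\psi+g^k\in\mathbb R[x]$, then $\psi$ is constant and $g\in\mathbb R[x]$.*
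3. *If $g^k+g'^k=\psi$ and $g,g'\ge0$ on a ball, then $g$ and $g'$ are constant.*

*Proof.* (1) Fix an expression for $\psi$, and consider the $y\in Z$ that occur with a nonzero coefficient. Keep those of largest degree, and among them those of largest level. From the remaining ones choose $z$ so that none equals $mz$ with $|m|>1$. Clearly $\deg\psi\le\deg z$.

Put $\nu=\nu_{\mathfrak p_z}$, so $\nu(b(z))=-1$. Let $y\ne z$ occur in $\psi$. Then $\nu(y)\ge0$, by Lemma A2(3) if $\deg y<\deg z$ and by Lemma A2(2) otherwise. Moreover, $y$ is not an odd multiple of $z$: such a multiple has the same degree and level as $z$, and $-z\notin Z$. Thus $\nu(b(y))\ge0$, and $\nu(\psi)=-1$.

(2) If $\psi$ were nonconstant, (1) would give $k\,\nu_{\mathfrak p_z}(g)=-1$, which is impossible. So $g^k\in\mathbb R[x]$. The field $F(x)$ is purely transcendental over $\mathbb C(x)$, so $g\in\mathbb C(x)$. A rational function with a polynomial power is a polynomial, and $g$ is real-valued.

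(3) Suppose otherwise. By Lemma A2(4), $e=\max(\deg g,\deg g')\ge1$. We have
$$\psi=\Phi(g,g')\quad(k\text{ even}),\qquad \psi=(g+g')\,\Phi(g,g')\quad(k\text{ odd}),$$
where $\Phi$ is a positive definite binary form of degree $k$ or $k-1$, respectively. In both cases its degree is at least $2$. The sign condition gives $g+g'\ne0$.

The homogeneous parts of degree $e$ of $g$ and $g'$ are real-valued and not both zero. So $\Phi$ does not vanish identically on them, and $\deg\psi\ge2e$. In particular $\psi$ is nonconstant. Take $z$ from (1). One of $g,g'$ has a pole at $\mathfrak p_z$, so Lemma A2(3) gives
$$2e\le\deg\psi\le\deg z\le e,$$
a contradiction. ∎

*Proof of Lemma 2.* Pass to a cell. We process the nodes layer by layer, maintaining a reduced set $Z$ of processed nodes such that $b(y)\in\mathcal W(Z)$ for every processed node $y$. Start with $Z=\{x_1,\dots,x_n\}$.

The next hidden node has the form $y=\psi+g^k$, with $\psi\in\mathcal W(Z)$ and $g\ge0$ on the cell. If $y$ is constant, nothing is needed. Otherwise there are three cases.

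- If $-y\notin Z$, add $y$ to $Z$.
- If $-y=x_i$, Lemma A3(2) gives $-x_i=c+q^k$. This is impossible for $k\ge2$.
- If $-y\in Z$ is a processed hidden node $\psi'+g'^k$, then $g^k+g'^k\in\mathcal W(Z)$. By Lemma A3(3), $g$ is constant. Hence $y\in\mathcal W(Z)$, and $b(y)=b(-y)+y\in\mathcal W(Z)$.

For the node in the statement, we obtain $p=\big(\psi-\sum_ia_ib(x_i)\big)+g^k$. The bracket lies in $\mathcal W(Z)$, so Lemma A3(2) applies. ∎

Let $\mathcal N$ be the set of input and hidden nodes of a PowerMLP on a cell. The algebra $\mathbb R[x,s(\mathcal N)]$ contains these nodes and the output. Lemma A2(1) gives
$$f\in\mathbb R[x,s(\mathcal N)],\ \ \nu_{\mathfrak p_z}(f)<0\quad\Longrightarrow\quad mz\in\mathcal N\text{ for some odd integer }m. \tag{4}$$

*Proof of Theorem 3.* The implication (2)⇒(1) is trivial.

**Step 1: (1) implies (3).** We may assume $p$ is nonconstant. Pass to a cell. By Eq. (4), $mp\in\mathcal N$ for an odd $m$. If this node is hidden, Lemma 2 gives $p=c\pm q^k$. It remains to show that $mp=x_i$ forces $m=\pm1$.

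By Lemma 2, $x_i$ is the only nonconstant node in $\mathbb Qx_i+\mathbb R$. Choose a real-valued $\mathbb Q$-linear map $\mu$ on $\operatorname{span}_{\mathbb Q}Y+\mathbb R$ with kernel exactly $\mathbb Qx_i+\mathbb R$. For $t\in\mathbb R$, choose a real-valued $\lambda$ as in Eq. (3) with $\lambda(x_i)=t$.

Apply $\mathrm{ev}_{(1,\dots,1),\lambda+M\mu}$ to the expression of $b(x_i/m)$ in $\mathbb R[x,s(\mathcal N)]$, and let $M\to\infty$. The sigmoid of every nonconstant node other than $x_i$ tends to $0$ or $1$, independently of $t$. Thus $s(t/m)=Q(s(t))$ for one polynomial $Q$ and all real $t$. The meromorphic function $s(t/m)$ therefore has period $2\pi\mathrm i$, so $m=\pm1$.

**Step 2: (3) implies (2).** The $k$-th powers of the affine functions that are positive on a given compact set span all polynomials of degree at most $k$. So on $\Omega$, any such polynomial in one layer can be made an affine function of the next. By Eq. (1), if $y$ is a node, then $b(y)$ and $b(-y)$ can also be made affine functions of the next layer. This settles $p=\pm x_i$.

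Let $p=c\pm q^k$. By iterating the first observation, build a layer that contains the constant node $1$ and of which $q$ is an affine function. Write $p=c+\epsilon\,\sigma_k(q)+\epsilon'\sigma_k(-q)$ with signs $\epsilon,\epsilon'$. Since $b(1)\ne0$, the next layer can contain
$$y=\epsilon c+\sigma_k(q),\qquad y'=\epsilon'c+\sigma_k(-q).$$
At each point one of $\sigma_k(\pm q)$ vanishes, so $b(p)=b(\epsilon y)+b(\epsilon'y')-b(c)$. One more layer gives the result. ∎

*Proof of Corollary 4.* The inclusion is Theorem 1. By (S2), some KAN equals $b(2x_1)$ on $\Omega$. By Theorem 3 it is not a PowerMLP of order $k$, on $\Omega$ or on $\mathbb R^n$. Conversely, KANs grow at most linearly on $\mathbb R^n$, while the PowerMLP $\sigma_k(x_1)$ grows faster. ∎

*Proof of Theorem 5.* A *pattern* selects one polynomial piece of each spline, inside the grid range for first-layer edges. There are finitely many patterns, and each turns the nodes into elements of $\mathcal R$. In particular,
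$$z_{1,1}=\sum_iu_{0,1,i}\,b(x_i)+p,\qquad p=\sum_ip_i(x_i),\quad \deg p_i\le k .$$

**Step 1: Generic conditions.** For almost all parameters, every pattern satisfies:

- (a) all weights $u$ are nonzero;
- (b) all nodes are nonconstant, and none is a rational multiple of another;
- (c) $\deg p=k$, and $p\ne c\pm q^j$ for all $j\ge2$, $c\in\mathbb R$ and $q\in\mathbb R[x]$.

Condition (a) is clear. For (b), let $z$ be a non-input node, $z'$ another node in the same or an earlier layer, and $r\in\mathbb Q$. A weight $u$ entering $z$ affects $z-rz'$ only through a term $u\,b(z'')$. By induction on the layer, $b(z'')$ is almost surely nonconstant. With the other parameters fixed, $z-rz'$ is then constant for at most one $u$. Fubini's theorem and the countability of $\mathbb Q$ give (b).

For (c), (S2) shows that the parameters map linearly onto all tuples $(p_1,\dots,p_n)$. If $k\ge3$, the restriction of $p$ to the $x_1$-axis has $k+1$ free coefficients. The univariate polynomials $c\pm q^j$ of degree at most $k$ depend on at most $k/2+2<k+1$ parameters, so they form a null set. If $k=2$ and $n\ge2$, the Hessian of $p$ almost surely has rank $n$. That of a quadratic $c\pm q^j$ has rank at most $1$.

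**Step 2: Descent to the first layer.** Suppose that such a KAN agrees with a PowerMLP on an open subset of $U$. Pass to a common cell, which fixes a pattern. Then $z_{d,1}\in\mathbb R[x,s(\mathcal N)]$.

Assume $z_{\ell+1,1}\in\mathbb R[x,s(\mathcal N)]$ for some $\ell\ge1$. Put $z=z_{\ell,1}$ and $\nu=\nu_{\mathfrak p_z}$. By (b), $\nu(s(y))=0$ for every other KAN node $y$. The function $z_{\ell+1,1}-u_{\ell,1,1}b(z)$ is a polynomial in $x$ and these other sigmoids, so it has no pole. By (a), $\nu(z_{\ell+1,1})=-1$. Eq. (4) now gives $mz\in\mathcal N$ for an odd $m$, and hence $z\in\mathbb R[x,s(\mathcal N)]$.

Descending to $\ell=1$, some odd multiple $mz_{1,1}$ is a PowerMLP node. It is hidden by (b). If the PowerMLP has order $j\ge2$, Lemma 2 gives $mp=c+q^j$, contrary to (c). If it has order $1$, all its nodes have degree at most $1$, whereas $\deg z_{1,1}=k\ge2$. ∎

### A.4 Proofs of Section 4.3

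*Proof of Theorem 6.* We use two PowerMLP layers for each KAN layer. Suppose a layer holds the KAN nodes $z_i$. Let the next layer hold $1$, all $b(z_i)$, and $\sigma_k(z_i-t)$ for every knot $t$ of an edge leaving $z_i$. By (S1), each node $y$ of the next KAN layer is a linear function of these values. For the last KAN layer, the affine output reads off $y$. For the others, use the node
$$\sigma_k\!\Big(M+\frac{y}{kM^{k-1}}\Big)-\frac{M^k}{b(1)}\,b(1)=y+O(M^{-k}).$$
The error is uniform for bounded $y$, and KAN layers are continuous. Letting $M\to\infty$ proves (2).

For $k=1$ the error is zero once $M$ is large. With Theorem 1, this proves (1). With signs, the intermediate layer can also hold the negatives of all its nodes. By Eq. (1), the basis branch of the following layer then produces $y$ exactly, proving (3). ∎

*Proof of Corollary 7.* Take the shape in Theorem 6(2). The infimum is zero, and a minimizer would put $f$ in $\mathcal P^k$. The network depends continuously on its parameters, so a bounded subsequence of a minimizing sequence would yield a minimizer. ∎

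### A.5 Proofs of Section 4.4

In the next lemma and in the proof of Lemma 8, $n=1$. We construct derivations that detect chosen SiLU units and treat all other units as linear maps. The construction uses the factor $t$ in $b(t)=t\,s(t)$ to cancel a pole.

**Lemma A4 (Derivations).** *Let $c_1,\dots,c_m$ be distinct vertices of a tree, none an ancestor of another, and let the closed set $Y$ contain all $y_v$. There are $\mathbb R$-linear maps $\chi,\partial_1,\dots,\partial_m:\mathcal R_Y\to\mathbb C$ and numbers $\kappa(y)$, $y\in Y$, such that:*

1. *$\partial_i1=\partial_ix=0$ and $\partial_i(fg)=\chi(f)\,\partial_ig+\chi(g)\,\partial_if$;*
2. *$\partial_ib(y)=\kappa(y)\,\partial_iy$, unless $y$ is a nonzero rational multiple of $y_{c_i}$;*
3. *$\partial_iy_v\ne0$ if and only if $v$ is a proper ancestor of $c_i$.*

*Proof.* **Step 1: A family of evaluations.** Extend $x$ and the $y_v$ to a $\mathbb Q$-basis of $\operatorname{span}_{\mathbb Q}Y$ modulo constants. For $\xi\in\mathbb R^m$ and $\delta\ge0$, put
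$$\lambda_\delta(y_{c_i})=\pi\mathrm i+\delta\xi_i .$$
Give the other basis elements real values that do not depend on $\delta$ or $\xi$. Choose these values generically, so that $\operatorname{Re}\lambda_0(y)\ne0$ for every $y\in Y$ outside the $\mathbb Q$-span of the $y_{c_i}$.

Call $y\in Y$ *singular* if $\lambda_0(y)$ is a pole of $s$. This holds exactly when $y=\sum_iq_iy_{c_i}$ with $\mathbf q\in\mathbb Q^m$ and $\sum_iq_i$ an odd integer. Take $\xi$ off the finitely many corresponding hyperplanes $\mathbf q\cdot\xi=0$. Then $\phi_\delta=\mathrm{ev}_{\delta,\lambda_\delta}$ is defined for all small $\delta>0$.

**Step 2: The limit.** No $c_j$ lies strictly below $c_i$. So Eq. (2) gives $\phi_\delta(y_{c_i})=\delta\rho_i$, with $\rho_i>0$ independent of $\delta$ and $\xi$. For singular $y$,
$$\phi_\delta(b(y))=\frac{\delta\,\mathbf q\cdot\rho}{1-e^{-\delta\,\mathbf q\cdot\xi}}\ \longrightarrow\ \frac{\mathbf q\cdot\rho}{\mathbf q\cdot\xi}\qquad(\delta\to0). \tag{5}$$
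For nonsingular $y$, we have $\phi_\delta(b(y))=s(\lambda_\delta(y))\,\phi_\delta(y)$, and the first factor tends to a constant.

By induction on the level, $\phi=\lim_{\delta\to0}\phi_\delta$ exists on $\mathcal R_Y$. It is a homomorphism into the complex algebra generated by the functions $1/(\mathbf q\cdot\xi)$, and $\phi(x)=0$.

**Step 3: The first-order part.** This algebra is graded by homogeneity in $\xi$, in degrees $0,-1,-2,\dots$. Let $\chi(f)\in\mathbb C$ be the part of $\phi(f)$ of degree $0$. The part of degree $-1$ is a combination of reciprocals of linear forms, and reciprocals of pairwise nonproportional forms are linearly independent. Let $\partial_if$ be the coefficient of $1/\xi_i$ in it.

Property (1) follows from the grading. For (2), put $\kappa(y)=s(\lambda_0(y))$ if $y$ is nonsingular and $\kappa(y)=0$ otherwise, and use Eq. (5).

For (3), note that $\phi(b(x))=0$ and $\phi(b(y_{c_i}))=\rho_i/\xi_i$. Every other vertex $v$ has $\lambda_0(y_v)$ real, so $\kappa(y_v)>0$. By induction up the tree, $\phi(y_v)$ is a combination with positive coefficients of exactly those $1/\xi_i$ for which $c_i$ lies strictly below $v$. ∎

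*Proof of Lemma 8.* Let $Y$ contain all $y_v$ and all entries of the program. Say that $v$ is *held* at time $t$ if some entry of $r^t$ is a nonzero rational multiple of $y_v$. The root is held at time $T$, and one entry cannot hold two vertices.

For vertices as in Lemma A4 and $I\subset\{1,\dots,m\}$, write $\partial_If=(\partial_if)_{i\in I}$. Properties (1) and (2) give the following by induction on time.

> **(∗)** Let $\tau\le t$. If no $c_i$ with $i\in I$ is held at a time in $[\tau,t)$, then for every entry $f$ of $r^t$, the vector $\partial_If$ lies in the complex span of the vectors $\partial_Ig$, where $g$ ranges over the entries of $r^\tau$.

**Step 1: A latest path.** If $v$ is held at time $t$, then each child $c$ of $v$ is held earlier. Otherwise, apply (∗) to the single vertex $c$ with $\tau=0$. The entries of $r^0$ are polynomials, so $\partial_1y_v=0$, contrary to property (3).

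Hence some leaf-to-root path has its vertices held at strictly increasing times. Choose the path and the times so that the starting time $\tau$ is as large as possible.

**Step 2: The side branches.** The path has $h$ vertices with two children, so $h$ disjoint subtrees branch off it. For each subtree, start with the branching vertex $v$, its time $t$ on the path, and its child $c$ off the path. If $c$ is held at a time $t'\in[\tau,t)$ and is not a leaf, replace $(v,t)$ by $(c,t')$, and let $c$ be any child of the new $v$. Repeating this ends in one of two ways.

- A leaf of the subtree is held at a time $t'\ge\tau$. Following the search back and then the original path gives another path with increasing times. By maximality, $t'=\tau$.
- We find a *gap* $(v,c,t)$: the vertex $v$ is held at time $t\ge\tau$, but its child $c$ is held at no time in $[\tau,t)$.

Suppose there are $m$ gaps $(v_i,c_i,t_i)$, ordered so that $t_1\le\dots\le t_m$. The $c_i$ lie in disjoint subtrees, so Lemma A4 applies to them. Counting the leaf of the path, $h-m+1$ distinct leaves are held at time $\tau$. By property (3), every $\partial_i$ vanishes on the entries that hold them.

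**Step 3: The gaps need $m$ more entries.** Suppose $v_i$ is a proper ancestor of $c_j$ with $j\ne i$. Then $v_i$ lies on the path, and the subtree containing $c_j$ branches off strictly below $v_i$. Times increase along the path and decrease during the search, so $t_j<t_i$. Property (3) therefore gives
$$\partial_iy_{v_i}\ne0,\qquad \partial_jy_{v_i}=0\quad(j>i).$$

Let $V\subset\mathbb C^m$ be the span of the vectors $(\partial_1g,\dots,\partial_mg)$, where $g$ ranges over the entries of $r^\tau$. None of $c_i,\dots,c_m$ is held during $[\tau,t_i)$. By (∗) with $I=\{i,\dots,m\}$, the space $V$ contains a vector whose $i$-th coordinate is nonzero and whose later coordinates are zero.

These $m$ vectors are linearly independent. So at least $m$ entries of $r^\tau$ have a nonzero vector, and they differ from the entries that hold leaves. The width is at least $m+(h-m+1)=h+1$. ∎

*Proof of Theorem 9.* **Step 1: The tree.** We construct trees $\mathcal T_h$ of rank $h$ and give each vertex an integer time, so that:

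- each child has time one less than its parent;
- at each time there is at most one leaf, and there are at most $h$ other vertices.

Let $\mathcal T_0$ be one leaf at time $0$. Suppose $\mathcal T_{h-1}$ occupies times $0,\dots,L$. Place a second copy at times $L+1,\dots,2L+1$. During these times, extend the root of the first copy by a chain of vertices with one child each. At time $2L+2$, join the top of the chain and the root of the second copy under a new root. The result $\mathcal T_h$ has both properties.

Let $f$ be a tree function of $\mathcal T_{w-1}$ in the variable $x_1$.

**Step 2: Upper bounds.** Let layer $t+1$ contain the functions $y_v$ of the non-leaf vertices of time $t$. Add one node $z$ that is a positive multiple of $b(x_1)$, equal to the function of the leaf of time $t$ if there is one. Each non-leaf function is a linear combination of $b$ applied to the previous layer.

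A KAN rescales $z$ from layer to layer with a linear spline, so it needs width at most $w$. A PowerMLP with $\omega=\gamma=0$ keeps both $z$ and $-z$ and rescales them by Eq. (1), so it needs width at most $w+1$.

**Step 3: Lower bound.** Suppose a KAN or PowerMLP agrees with $f$ on a nonempty open set. Pass to a cell and fix $x_2,\dots,x_n$. The layers, padded with zeros, form a program of the same width that computes $f$. By Lemma 8 this width is at least $w$. ∎

*Proof of Corollary 10.* For the inclusion, carry the $n$ inputs through all layers with linear splines. We claim that a node of layer $\ell$ can be computed with $\ell$ further nodes per layer. This is clear for $\ell=1$. For larger $\ell$, keep a running sum in one node. Compute the predecessors one at a time in the other $\ell-1$ nodes, and add the corresponding edge function to the sum. All values are bounded on $\Omega$, so (S2) applies.

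For the non-inclusion, the complete binary tree of rank $d-1$ gives a tree function in $\mathcal K^k_{d,\infty}$. As in Step 3 above, Lemma 8 shows that every KAN computing it has width at least $d$. ∎
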